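# A Short Proof of the Covariance Signatures of Bias in Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing an observational study with a randomized trial reveals its bias, but not the cause of that bias. Demirel, Hussain, De Bartolomeis and Sontag distinguish transportability, confounding and selection bias by the signs of three covariances. Their argument reduces the nonzero covariances to fourfold integrals and reads the signs from a plot. We give a short proof of their theorem that covers the whole parameter range and can be checked by hand. In sum and difference coordinates, symmetry reduces the five positive signals to two inequalities, and both follow from a few low moments of a uniform distribution. We also show that the theorem fails if the model's positivity cutoff is lowered from 0.1 to 0.09.

## 1 Introduction

An observational study (OS) and a randomized controlled trial (RCT) can disagree for several reasons. An unmeasured covariate may be distributed differently in the two populations, may influence treatment, or may influence who enters the cohort. Each cause calls for a different repair, so it is useful to tell them apart.

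Demirel et al. [1] do so by correlating the size of the bias with the conditional variances of selection, treatment and outcome. Their main theorem gives each of the three mechanisms its own pattern of zero and positive covariances. The zeros follow from independence, and the difficulty lies in the positive entries. The proof in the June 2025 version of [1], the only proof we know, derives the bias and the variances mechanism by mechanism. It then appeals to a plot of the resulting integrals against the model parameter. Appendix B discusses related work further.

**Contributions** We first express all three mechanisms through one classical bias formula (Section 4.1). We then use the symmetry of the generative model to treat the three outcome signals with one inequality, and the other two positive signals with a second (Section 4.2). This proves the theorem with strict signs, without numerical integration and without using any lemma of [1]. Finally, the same calculation identifies two features of the model on which the theorem depends (Section 4.3). Complete proofs are in Appendix A.

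## 2 Notation and Background

We work in the setting of [1]. The measured covariates are $X$. The unmeasured covariate $U$, selection indicator $S$, treatment $A$ and potential outcomes $Y^0,Y^1$ are binary, and $Y=Y^A$. The RCT population has $R=1$ and the OS population has $R=0$.

**Assumption 1** (Valid trial). For $a\in\{0,1\}$, we have $Y^a\perp S\mid X,R=1$ and $Y^a\perp A\mid X,S,R=1$. Also $P(S=1,A=a\mid X,R=1)>0$.

**Assumption 2** (Role of $U$). We have $X\perp U\mid R$ and $Y^a\perp R\mid X,U$. Given $(X,U,R)$, the variables $Y^a,S,A$ are mutually independent. Given $X$, every value of $(R,S,A,U)$ has positive probability.

Define three regression functions in the OS:

$$
\begin{aligned}
\eta_S&=P(S=1\mid X,R=0),\\
\eta_A&=P(A=1\mid X,S=1,R=0),\\
\eta_Y&=P(Y=1\mid X,S=1,A=1,R=0).
\end{aligned}
$$

The corresponding conditional variances are $\eta_T(1-\eta_T)$. The bias in the treated group is

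$$
b_1=P(Y=1\mid X,S=1,A=1,R=1)-\eta_Y .
$$

We write $\pi_{\rm os}=P(U=1\mid R=0)$ and $\pi_{\rm rct}=P(U=1\mid R=1)$. For $T\in\{S,A,Y^0,Y^1\}$, let $p^T_u=P(T=1\mid X,U=u,R=0)$. We abbreviate $p^{Y^1}_u$ to $p^Y_u$.

## 3 Three Bias Mechanisms

**Generative model.** Fix $p\in(0.1,0.5]$ and let

$$
\mathcal F(p)=\mathrm{Uniform}\big([0.1,p]\cup[1-p,0.9]\big).
$$

For each value of $X$ and each $T$, draw $p^T_0\sim\mathcal F(p)$. If $U$ acts on $T$, also draw $p^T_1\sim\mathcal F(p)$. Otherwise set $p^T_1=p^T_0$. All draws, including those below, are independent.

**Transportability bias.** $U$ acts on the outcome only, and $\pi_{\rm os},\pi_{\rm rct}\sim\mathcal F(p)$. In particular, $\pi_{\rm os}\ne\pi_{\rm rct}$ almost surely.

**Confounding bias.** $U$ acts on the outcome and on $A$, but not on $S$. Here $\pi_{\rm os}=\pi_{\rm rct}=1/2$.

**Selection bias, type 1.** $U$ acts on the outcome and on $S$, but not on $A$. Again $\pi_{\rm os}=\pi_{\rm rct}=1/2$.

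As in the integrals of [1], expectations and covariances average over all these draws. The law of the draws is the same for every value of $X$, so we suppress $X$.

## 4 Signing the Covariances via Symmetry

### 4.1 The Bias and Its Covariance Signals

Let $\lambda=P(U=1\mid X,S=1,A=1,R=0)$. The product formula in the next lemma is classical in sensitivity analysis [2].

**Lemma 1** (One formula for the bias). *Under Assumptions 1 and 2,*

$$
\eta_Y=\lambda p^Y_1+(1-\lambda)p^Y_0,\qquad
b_1=(\pi_{\rm rct}-\lambda)(p^Y_1-p^Y_0),\qquad
\frac{\lambda}{1-\lambda}=\frac{\pi_{\rm os}}{1-\pi_{\rm os}}\,\frac{p^S_1}{p^S_0}\,\frac{p^A_1}{p^A_0}.
$$

*Under each of the three mechanisms, $\eta_T=(p^T_0+p^T_1)/2$ for $T\in\{S,A\}$.*

**Definition 1** (Covariance signals). For $T\in\{S,A,Y\}$, let $\bar\rho(b_1,T)=\mathrm{Cov}\big(|b_1|,\eta_T(1-\eta_T)\big)$.

**Theorem 1** (Demirel et al. [1]). *Under Assumptions 1 and 2 and the model of Section 3, the signals have the following signs for every $p\in(0.1,0.5]$. In particular, they distinguish the three mechanisms.*

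| Mechanism | $\bar\rho(b_1,S)$ | $\bar\rho(b_1,A)$ | $\bar\rho(b_1,Y)$ |
|---|:-:|:-:|:-:|
| No bias ($b_1\equiv0$) | $=0$ | $=0$ | $=0$ |
| Transportability | $=0$ | $=0$ | $>0$ |
| Confounding | $=0$ | $>0$ | $>0$ |
| Selection, type 1 | $>0$ | $=0$ | $>0$ |

### 4.2 Sum and Difference Coordinates

For independent $z,w\sim\mathcal F(p)$, put

$$
D=z-w,\qquad M=z+w-1 .
$$

Swapping $z$ and $w$ sends $(D,M)$ to $(-D,M)$. Replacing $w$ by $1-w$ sends it to $(M,D)$. Hence the law of $(D,M)$ is unchanged if we exchange the coordinates or flip either sign. We need only the moments

$$
d=\mathbb E|D|,\qquad q=\mathbb ED^2=\mathbb EM^2,\qquad
\alpha=\frac{\mathbb E[|D|M^2]}{dq},\qquad
\beta=\frac{\mathbb E|D|^3}{dq},\qquad
\gamma=\frac{\mathbb E[D^2M^2]}{dq}.
$$

**Lemma 2** (The outcome signal). *Let $t=2\lambda-1$ and $W=|\pi_{\rm rct}-\lambda|$. Put $\tau=\mathbb Et^2$ and $\theta=\mathbb E[Wt^2]/\mathbb EW$. Under each of the three mechanisms,*

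$$
4\bar\rho(b_1,Y)=dq\,\mathbb E[W]\,(1+\tau-\alpha-\beta\theta). \tag{1}
$$

The mechanism affects the sign in (1) only through $\tau$ and $\theta$. One pair of bounds on these two numbers will serve all three cases. The remaining two positive signals reduce to the single inequality $(1-q)\,\mathbb E|t|<d$.

### 4.3 Two Features That Cannot Be Dropped

Identity (1) also shows where the theorem stops being true.

**Proposition 1.**

1. *Replace the endpoints $0.1,0.9$ of $\mathcal F(p)$ by $\varepsilon,1-\varepsilon$, where $0<\varepsilon<\frac12(1-\sqrt{2/3})\approx0.0918$. Under confounding, $\bar\rho(b_1,Y)<0$ for all $p$ sufficiently close to $\varepsilon$.*
2. *Under transportability bias with $p=1/2$, hold $\pi_{\rm os}\neq\pi_{\rm rct}$ fixed instead of averaging over them. Then $\bar\rho(b_1,Y)<0$ whenever $(2\pi_{\rm os}-1)^2>1/2$.*

By the first part, no proof of Theorem 1 can rest on the symmetry and shape of $\mathcal F(p)$ alone. Some estimate must use the value of the cutoff.

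## 5 Conclusion

The covariance signatures of [1] follow from one bias formula, one symmetry and a few moment estimates. The resulting proof covers every admissible $p$ and shows how close the model is to a sign change. It concerns the main theorem of [1]. We do not treat that paper's separate results on collider selection and on estimating the signals.

## A Proofs

Throughout, $c=4/5$ and $r=(1-2p)/c\in[0,1)$. If $z\sim\mathcal F(p)$, then $2z-1=\pm cV$, where $V$ is uniform on $[r,1]$ and the sign is fair and independent of $V$.

### A.1 Useful Lemmas

**Lemma 3** (Moments). *We have*

$$
d\ge\frac c3,\qquad q=\frac{8}{75}(1+r+r^2),\qquad
\alpha\le\frac{3(1-r)}5,\qquad \beta\le\frac{9+r}5,\qquad \gamma\le\frac{c(1-r)}5 .
$$

*Proof.* Let $V,V'$ be the uniform variables belonging to $z,w$, with maximum $H$ and minimum $L$. Given these, $(|D|,|M|)$ equals $\frac c2(H\pm L,\,H\mp L)$, each choice having probability $1/2$. Therefore

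$$
d=\frac c2\,\mathbb EH,\qquad
\mathbb E[|D|M^2]=\frac{c^3}8\,\mathbb E[H^3-HL^2],\qquad
\mathbb E|D|^3=\frac{c^3}8\,\mathbb E[H^3+3HL^2].
$$

Also $q=\frac{c^2}2\mathbb EV^2$. Since $DM=\frac{c^2}4(V^2-V'^2)$, we have $\mathbb E[D^2M^2]=\frac{c^4}8\mathrm{Var}(V^2)$.

The pair $(L,H)$ is uniform on the triangle $r\le L\le H\le1$. Integrating monomials gives

$$
\mathbb EH=\frac{2+r}3,\qquad
\mathbb EH^3=\frac{4+3r+2r^2+r^3}{10},\qquad
\mathbb E[HL^2]=\frac{2+4r+6r^2+3r^3}{15},
$$

$$
\mathbb EV^2=\frac{1+r+r^2}{3},\qquad
\mathrm{Var}(V^2)=\frac{(1-r)(4+3r-3r^2-4r^3)}{45}.
$$

The claims about $d$ and $q$ follow. Moreover, $dq=c^3\Delta/36$ with $\Delta=2+3r+3r^2+r^3$. Dividing by this,

$$
\alpha=\frac{3(1-r)}5\cdot\frac{8+9r+3r^2}{4\Delta},\qquad
\gamma=\frac{c(1-r)}5\cdot\frac{4+3r-3r^2-4r^3}{2\Delta}.
$$

In each product the second fraction is at most $1$, by comparing coefficients. Finally,

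$$
\beta=\frac{9(8+11r+14r^2+7r^3)}{20\Delta}
=\frac{9+r}5-\frac{r(1-r)(17+11r-4r^2)}{20\Delta}\le\frac{9+r}5.\qquad\square
$$

The next bound removes the denominators that arise under confounding and selection.

**Lemma 4.** *We have $|M|\le c$ and $|D|\le c\,(1-M^2)^3$.*

*Proof.* Put $m=|M|$. Since $|D|+m=cH\le c$, we have $m\le 4/5$ and $|D|\le c(1-\frac54m)$. Now $(1-m^2)^3=1-m\,h(m)$ with $h(m)=3m-3m^3+m^5$, so it suffices to show $h(m)\le5/4$.

If $m\le1/3$, then $h(m)\le3m\le1$. Otherwise, note that $h''(m)=m(20m^2-18)\le0$ on $[0,4/5]$. The tangent at $2/3$ then gives

$$
h(m)\le\frac{302}{243}+\frac{2/3-m}{81}\le\frac{101}{81}<\frac54.\qquad\square
$$

### A.2 Proofs of the Results in Sections 4.1 and 4.2

*Proof of Lemma 1.* Condition on $X$ and $R=0$, and apply Assumption 2. The odds of $U=1$ are $\pi_{\rm os}/(1-\pi_{\rm os})$. By Bayes' rule, observing $S=1$ multiplies them by $p^S_1/p^S_0$, and then observing $A=1$ multiplies them by $p^A_1/p^A_0$. The functions $\eta_S,\eta_A,\eta_Y$ are the averages of $p^S_U,p^A_U,p^Y_U$ under these three successive laws of $U$. This gives the formulas for $\lambda$ and $\eta_Y$.

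By Assumption 1, the RCT term in $b_1$ is $\mathbb E[Y^1\mid X,R=1]$. By Assumption 2, this equals $\pi_{\rm rct}p^Y_1+(1-\pi_{\rm rct})p^Y_0$. Subtracting $\eta_Y$ gives the formula for $b_1$.

For $T\in\{S,A\}$, either $p^T_0=p^T_1$, or $U$ acts on $T$ and the odds used to compute $\eta_T$ equal $1$. In both cases $\eta_T=(p^T_0+p^T_1)/2$. $\square$

*Proof of Lemma 2.* Let $(D_Y,M_Y)$ be the coordinates of Section 4.2 for the pair $(p^Y_1,p^Y_0)$. By Lemma 1, they are independent of $(W,t)$, and

$$
|b_1|=W|D_Y|,\qquad 4\eta_Y(1-\eta_Y)=1-(M_Y+tD_Y)^2 .
$$

The cross term of the square is odd in $M_Y$, so it contributes nothing to the covariance. Hence

$$
4\bar\rho(b_1,Y)=d\,\mathbb E[W]\cdot q(1+\tau)-\mathbb E[W]\,\alpha dq-\mathbb E[Wt^2]\,\beta dq,
$$

which is (1). $\square$

*Proof of Theorem 1.*

**Zero signals.** If $b_1\equiv0$, all signals vanish. If $U$ does not act on $T\in\{S,A\}$, then $\eta_T=p^T_0$, and this draw cancels from $\lambda$ in Lemma 1. So $\eta_T$ is independent of $b_1$, and $\bar\rho(b_1,T)=0$.

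**Outcome signals.** We claim that under each mechanism

$$
\tau\ge q,\qquad \theta\le\frac{13-3r}{5}\,q. \tag{2}
$$

For transportability, take $(z,w)=(\pi_{\rm os},\pi_{\rm rct})$. Then $\lambda=z$, so $t=M+D$ and $W=|D|$. By symmetry, $\tau=2q$ and $\theta=(\alpha+\beta)q$. Lemma 3 gives $\alpha+\beta\le(12-2r)/5\le(13-3r)/5$, which proves (2).

For confounding, take $(z,w)=(p^A_1,p^A_0)$. For selection, take $(z,w)=(p^S_1,p^S_0)$. In both cases $\lambda=z/(z+w)$, so

$$
t=\frac{D}{1+M},\qquad W=\frac{|t|}2 .
$$

Since $\mathbb E[M\mid D]=0$, Jensen's inequality gives $\mathbb E|t|\ge d$ and $\tau\ge q$. Next, average over the sign of $M$, and use $1+3M^2\le(1-M^2)^3+6M^2$ together with Lemma 4:

$$
\mathbb E|t|^3=\mathbb E\,\frac{|D|^3(1+3M^2)}{(1-M^2)^3}
\le\mathbb E|D|^3+6c\,\mathbb E[D^2M^2]=(\beta+6c\gamma)\,dq .
$$

Thus $\theta=\mathbb E|t|^3/\mathbb E|t|\le(\beta+6c\gamma)q$. As $6c^2<4$, Lemma 3 bounds the bracket by $\frac{9+r}5+\frac{4(1-r)}5=\frac{13-3r}5$. This proves (2).

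Combining (2) with Lemma 3, we get for all three mechanisms

$$
\begin{aligned}
\alpha+\beta\theta-\tau
&\le\frac{3(1-r)}5+\Big(\frac{(9+r)(13-3r)}{25}-1\Big)q\\
&=\frac{3(1-r)}5+\frac{8}{1875}\big(92+78r+75r^2-17r^3-3r^4\big).
\end{aligned}
$$

The last expression is convex on $[0,1]$, because $150-102r-36r^2>0$ there. Its values at the endpoints are $1861/1875$ and $24/25$, so it is less than $1$ throughout. Since $d,q,\mathbb EW>0$, identity (1) gives $\bar\rho(b_1,Y)>0$.

**Treatment and selection signals.** Let $T=A$ under confounding and $T=S$ under selection, with $(z,w)$ as above. Then $4\eta_T(1-\eta_T)=1-M^2$ and $|b_1|=|t||D_Y|/2$, where $D_Y$ is independent of $(z,w)$. Also $\mathbb E[|t|(1-M^2)]=\mathbb E[|D|(1-M)]=d$. Therefore

$$
8\bar\rho(b_1,T)=d\,\big(d-(1-q)\,\mathbb E|t|\big). \tag{3}
$$

Lemma 4 and the bound $x(1-x)^2\le4/27$ on $[0,1]$ give $|D|M^4/(1-M^2)\le\frac{4c}{27}M^2$. Averaging over the sign of $M$, and using $\alpha\le3/5$ and $c\le3d$, we obtain

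$$
\mathbb E|t|=\mathbb E\,\frac{|D|}{1-M^2}
=d+\alpha dq+\mathbb E\,\frac{|D|M^4}{1-M^2}
\le d\Big(1+\frac35q+\frac49q\Big)=d\Big(1+\frac{47}{45}q\Big).
$$

Since $8/75\le q<1$, we have $(1-q)(1+\frac{47}{45}q)=1-\frac{q(47q-2)}{45}<1$. So (3) is positive.

This establishes every entry of the table. Its rows are distinct, so the signals determine the mechanism. $\square$

### A.3 Proof of the Result in Section 4.3

*Proof of Proposition 1.* The proof of (1) uses only the symmetry of the sampling law about $1/2$ and the independence of $(W,t)$ from the outcome parameters. It therefore applies in both parts.

1. Put $k=1-2\varepsilon$, so that $k^2>2/3$. As $p\downarrow\varepsilon$, the sampling law converges weakly to the uniform law on $\{\varepsilon,1-\varepsilon\}$. All our integrands are continuous on $[\varepsilon,1-\varepsilon]^2$, so their expectations converge too. In the limit, $(|D|,|M|)$ is $(k,0)$ or $(0,k)$ with equal probability, and $|t|=|D|$. Thus $(\alpha,\beta,\tau,\theta)\to(0,2,k^2/2,k^2)$, and the last factor in (1) tends to $1-\frac32k^2<0$.

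2. Here $r=0$, so the formulas in the proof of Lemma 3 give $\alpha=3/5$ and $\beta=9/5$. Both $W>0$ and $t=2\pi_{\rm os}-1$ are constants, so $\tau=\theta=t^2$. The last factor in (1) is $\frac25(1-2t^2)<0$. $\square$

## B Related Work

**Covariance signatures.** The model, the signals and the statement of Theorem 1 are due to Demirel et al. [1]. We keep two ideas from their proof: the zero signals come from independence, and confounding and type 1 selection lead to the same integrals. The new steps are identities (1) and (3) and the estimates that determine their signs. These replace the separate derivations and the numerical evaluation.

**Bias formulas and symmetrization.** Writing a bias as a difference in the prevalence of $U$ times the effect of $U$ is a long-established device, treated in general by VanderWeele and Arah [2]. Averaging over independent signs is also standard. For instance, the identity $\frac12(|x+y|+|x-y|)=\max(|x|,|y|)$, which underlies Lemmas 3 and 4, is used in the study of square negative correlation in [3].

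**Other ways to identify a bias mechanism.** Nanavati et al. [4] separate hidden confounding from selection through dependent mechanism shifts across environments. Their criterion uses different data and a different statistic from those studied here.
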